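# Active Labeling: The Price of One Question per Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** A yes/no question about a label is enough to build a stochastic gradient. For discrete outputs, it was left open how best to choose such questions, and whether they can compete with full annotation. We answer both questions for linear classification with $m$ classes and Gaussian inputs in dimension $d$. As $d$ and then $m$ grow, the best accuracy that a streaming learner with $o(d^2)$ bits of memory can reach with $T$ adaptive questions is $\min\{1,\,4T\log^3(m)/(m^2d)\}+o(1)$. With memory quadratic in $d$, $O(md\log m)$ questions suffice. We also determine the exact gain from asking several questions per label. The proof shows that, whichever questions are asked, one stochastic gradient descent predicts as well as any learner with subquadratic memory. The same principle gives the exact optimal risk of median regression.

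## 1 Introduction

When labels are expensive or sensitive, one may prefer to ask a simple question about each label rather than collect it entirely. Cabannes, Bach, Perchet and Rudi (2022) formalized this as *active labeling*. They observed that one binary answer per input yields an unbiased stochastic gradient, and they obtained optimal rates in the budget $T$ for median regression.

Classification proved harder. A label among $m$ classes can be found with $\lceil\log_2 m\rceil$ questions, so a one-question method has little room to lose before full annotation becomes cheaper. In their Section 7.2, the authors ask how to refine their method for discrete outputs, and suggest biased gradients and importance sampling. Counting bits reveals no obstruction, since a balanced question returns a full bit.

In this paper, we show that there is an obstruction, and that it comes from memory. A learner that cannot store its inputs retains only about a $1/m$ fraction of that bit, up to logarithmic factors. We make three contributions.

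1. In Section 3, we prove that a preconditioned stochastic gradient descent (SGD) is asymptotically sufficient for every adaptive learner with subquadratic memory. This reduces the design of questions to the control of an $m\times m$ matrix.
2. In Section 4, we solve this design problem for classification with many classes. This is our main result. It gives the optimal learning curve with its constant, identifies optimal questions, and separates subquadratic from quadratic memory by a factor of order at least $m/\log^4m$.
3. In Section 5, we show that the original median regression algorithm, with a suitable step size, is exactly optimal under the same memory constraint.

Section 6 discusses consequences and limits. Proofs are in the appendices.

**Related work.** Hutton, Melrod and Shao (2026) study the streaming protocol in the realizable PAC model. They characterize its sample complexity up to logarithms when balanced questions are available. Su et al. (2026) analyze random subset questions, and Fotakis et al. (2021) simulate statistical queries from coarse labels. Singleton questions correspond to bandit feedback (Kakade et al., 2008; Hanneke et al., 2026). Arnal, Cabannes and Perchet (2024) treat mode estimation with repeated questions. These works do not restrict memory.

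Memory lower bounds for learning were developed by Raz (2016) and extended to regression by Sharan, Sidford and Valiant (2019). OpenAI (2026) obtains the order $d\log(1/\varepsilon)$ for noiseless regression. Other statistical models are treated by Brown, Bun and Smith (2022), Dudeja and Hsu (2024), and arXiv:2612.42591. In these results, the learner does not choose what it observes.

Our SGD is a form of the Bayesian online rule of statistical physics (Kinouchi and Caticha, 1992; Opper, 1998). Optimality within restricted classes of updates is known in related settings (Celentano, Montanari and Wu, 2020). A gap similar to ours is predicted for message passing on committee machines (Aubin et al., 2018). Our proof borrows Gaussian pinning (Eldan, 2020; El Alaoui and Montanari, 2022) and the use of conditionally independent copies (Zhang and Yeung, 1998; Subag, 2018). Bounds on the Fisher information of quantized data, including the constant $2/\pi$, are classical (see Barnes, Han and Özgür, 2020; Kipnis and Duchi, 2022).

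## 2 Active labeling with bounded memory

Let $\theta^*$ be uniform among the $m\times d$ matrices with orthonormal rows. Given $\theta^*$, the data are independent, with
$$X_t\sim\mathcal N(0,I_d),\qquad U_t=\theta^*X_t,\qquad Y_t\sim P_{U_t}.$$
The family of label laws $(P_u)_{u\in\mathbb R^m}$ is known. Norms are Euclidean or Frobenius, and logarithms are natural.

**Assumption 1.** Either the label space $\mathcal Y$ is finite and $u\mapsto P_u$ is measurable, or $P_u=\mathcal N(u,\sigma^2I_m)$ with $\sigma>0$.

**Example 1 (Classification).** The label is $Y=\arg\max_{y\le m}U_y$, without noise.

**Example 2 (Regression).** The label is $Y=U+\sigma N$, with $N$ standard Gaussian.

A *question* is a measurable map $S:\mathcal Y\to\{1,\dots,q\}$. A yes/no question has $q=2$. A sequence of $b$ adaptive yes/no questions about the same label is one question with $q=2^b$.

**Streaming learners.** A learner has a memory $M_t\in\{0,1\}^s$ and free access to an independent random seed $\xi$. In round $t$, it proceeds as follows.

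1. It chooses $S_t$ as a function of $(t,\xi,M_{t-1},X_t)$.
2. It observes $A_t=S_t(Y_t)$.
3. It sets $M_t$ as a function of $(t,\xi,M_{t-1},X_t,A_t)$.

After $T$ rounds, it outputs a predictor $\hat f$ determined by $(\xi,M_T)$. All these maps are jointly measurable and otherwise arbitrary. In particular, computation is free and $\hat f$ need not be linear.

We fix $m$ and $\alpha$, take $T=\lfloor\alpha d\rfloor$, and let $d\to\infty$. A sequence of learners is *subquadratic* if $s=o(d^2)$. This covers finite-precision SGD with any combination of bias, importance sampling, momentum and averaging.

## 3 Stochastic gradients as sufficient statistics

In this section, we identify what a subquadratic learner can know.

Suppose that we believe $U\sim\mathcal N(\omega,V)$, and let $Q_{\omega,V}$ be the resulting law of the label. The score of an answer $a$ and the Fisher information of a question $S$ are
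$$g(a;S,\omega,V)=\nabla_\omega\log Q_{\omega,V}(S^{-1}(a))=V^{-1}\,\mathbb E[U-\omega\mid S(Y)=a],\qquad J(S,\omega,V)=\mathbb E[gg^\top],$$
where expectations are taken under this belief.

> **Algorithm 1: SGD on the likelihood of the answers.**
> Start from $\theta_0=0$ and $V_0=I_m$. In round $t$, given $(X_t,S_t,A_t)$:
> 1. Set $\omega_t=\theta_{t-1}X_t$, $\;g_t=g(A_t;S_t,\omega_t,V_{t-1})$ and $J_t=J(S_t,\omega_t,V_{t-1})$.
> 2. Let $\theta_t$ be the projection of $\theta_{t-1}+d^{-1}V_{t-1}g_tX_t^\top$ on the ball $\{\|\theta\|\le\sqrt m\}$.
> 3. Set $V_t^{-1}=V_{t-1}^{-1}+J_t/d$.

Iterates are rounded to precision $d^{-2}$, inward for $\theta_t$ and upward in the semidefinite order for $V_t^{-1}$. The algorithm thus uses $O(d\log d)$ bits. Rounding contributes $O(1/d)$ to the sums below, and we omit it from the notation.

**Theorem 1 (Sufficiency).** *Under Assumption 1, take any subquadratic learner and run Algorithm 1 on its inputs, questions and answers. Let $\mathcal M=\sigma(\xi,M_T,\theta_T,V_T)$, and let $(X,Y)$ be a fresh sample. As $d\to\infty$,*
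$$\mathbb E\,\mathrm{TV}\big(\mathcal L(Y\mid X,\mathcal M),\;Q_{\theta_TX,V_T}\big)\to0,\tag{1}$$
$$\max_{t\le T}\ \mathbb E\big\|\theta_t\theta_t^\top+V_t-I\big\|\to0.\tag{2}$$

Here $\mathcal L$ denotes a conditional law and TV the total variation distance. By (1), the learner's memory adds nothing to the SGD iterate for prediction under any bounded loss. Its only remaining role is to choose questions, and these affect the best achievable risk only through $V_T$.

The proof, given in Appendix A, cuts the stream into blocks. It shows that compressing a block into $o(d^2)$ bits loses at least the information carried by the non-Gaussian part of the posteriors of the $U_t$.

## 4 Classification

In this section, we optimize over all question strategies in Example 1.

Let $\mathrm{Acc}(m,q,\alpha)$ be the supremum of $\limsup_{d}\mathbb P(\hat f(X)=Y)$ over subquadratic learners that ask $\lfloor\alpha d\rfloor$ questions with $q$ possible answers. Define
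$$\alpha^*(m,q)=\frac{m^2}{4\,(q-1)\,\log^2(m)\,\log(m/q)}.$$

**Theorem 2 (Optimal learning curve).** *Fix $x>0$ and $\eta\in(0,1)$. For any integers $2\le q_m\le m^{1-\eta}$,*
$$\lim_{m\to\infty}\mathrm{Acc}\big(m,\,q_m,\,x\,\alpha^*(m,q_m)\big)=\min\{x,1\}.$$
*This value is approached, for every $\theta^*$, by mini-batch SGD with $O(d\log d)$ bits. The strategy fixes a group of about $\min\{x,1\}\,m$ classes. For each input, it lists the $q-1$ classes of the group with the highest current scores, and asks which of them, if any, is the label.*

For yes/no questions, the critical budget is asymptotic to $m^2d/(4\log^3m)$, and an optimal question is simply "is it class $y$?". Arbitrary subsets therefore give no first-order gain over bandit feedback.

The constant has a short heuristic explanation. Put $\tau^2=2\log m$, and suppose that each class has gained precision $\gamma$. The highest-scoring class is then correct with probability about $e^{\tau^2\sqrt\gamma}/m$. A positive answer carries Fisher information $\tau^2$. Hence $\mathrm d\gamma/\mathrm d\alpha\approx\tau^2e^{\tau^2\sqrt\gamma}/m^2$, which blows up at $\alpha=2m^2/\tau^6$. Appendix B proves that this speed is attainable and that no question strategy improves on it.

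The cost disappears if we lift either the memory constraint or the limit on questions per label.

**Proposition 3 (Two baselines).** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for large $m$ and then large $d$, accuracy $1-\varepsilon$ can be reached in either of the following ways:*

1. *with $C_\varepsilon\,md\log m$ yes/no questions, one per label, and $O_{m,\varepsilon}(d^2)$ bits;*
2. *with $C_\varepsilon\,md\log^2m$ yes/no questions, $\lceil\log_2m\rceil$ per label, and $O_{m,\varepsilon}(d\log d)$ bits.*

Both follow from standard arguments, given in Appendix B.3. The first agrees with the results of Hutton et al. (2026) for balanced questions. It shows that the condition $s=o(d^2)$ in Theorem 2 cannot be relaxed to $s=O(d^2)$.

## 5 Median regression

In this section, we return to Example 2 with the loss $\|f(X)-Y\|$.

The algorithm of Cabannes et al. (2022) draws $u_t$ uniformly on the unit sphere of $\mathbb R^m$ and updates
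$$\theta_t=\theta_{t-1}+\gamma(t)\operatorname{sign}\langle Y_t-\theta_{t-1}X_t,u_t\rangle\,u_tX_t^\top.\tag{3}$$
Let $v(\alpha)\in(0,1]$ solve
$$\log\frac1v+\sigma^2\Big(\frac1v-1\Big)=\frac{2\alpha}{\pi m}.$$

**Theorem 4 (Exact optimality).** *For all $m$, $\sigma>0$ and $\alpha>0$, every subquadratic learner asking arbitrary yes/no questions satisfies*
$$\liminf_{d\to\infty}\ \mathbb E\|\hat f(X)-Y\|\ \ge\ \sqrt{v(\alpha)+\sigma^2}\ \,\mathbb E\|N\|,\qquad N\sim\mathcal N(0,I_m).$$
*The last iterate of (3) attains this limit for every $\theta^*$, with $\theta_0=0$ and $\gamma(t)=d^{-1}\sqrt{2/\pi}\;v(t/d)\big/\sqrt{v(t/d)+\sigma^2}$.*

The proof is in Appendix C. In this model, neither cleverer directions nor questions other than half-spaces improve on the original algorithm.

## 6 Discussion

### 6.1 Comparison with full annotation

Theorem 2 and Proposition 3 answer the question of Cabannes et al. in the streaming setting. No refinement of SGD with one question per label can match full annotation, even for noiseless linear classifiers. It needs at least of order $m/\log^5m$ times more questions. With $b$ questions per label, the number of inputs needed falls roughly like $1/(2^b-1)$, throughout the range $b\le(1-\eta)\log_2m$.

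### 6.2 Scope

The lower bounds use no computational assumption. They also apply to any distribution-free guarantee that includes our model. The exact constants, however, are specific to isotropic Gaussian inputs and a known label model.

The limit in $d$ is taken before the limit in $m$, and convergence in $m$ may be slow. Learners make one pass and pay for every round, so free selection from a pool of inputs is not covered. Finally, the quadratic-memory learner of Proposition 3 uses exhaustive search. We do not know whether a polynomial-time learner can match it.

## 7 Conclusion

We have determined the optimal use of a streaming annotation budget for classification and median regression under subquadratic memory. Stochastic gradients are optimal in both problems. For classification, the restriction to one question per label costs a factor nearly linear in the number of classes. Natural next steps are structured outputs such as rankings, to which Theorem 1 already applies, and restricted families of questions such as taxonomies.

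## A Proof of the sufficiency theorem

Auxiliary notation is local to each appendix. Here, constants $c,C$ depend only on $m$, $\alpha$ and $(P_u)$, and $h$ denotes differential entropy.

Write $\psi=Vg$ and $D=VJV=\mathbb E[\psi\psi^\top]$, and let $\psi_t,D_t$ be their values in round $t$. Since $\psi$ is a conditional expectation of $U-\omega$, we have $D\preceq V$. Thus $V_t^{-1}\preceq(1+1/d)V_{t-1}^{-1}$, and
$$cI\preceq V_t\preceq I,\qquad V_t=V_{t-1}-D_t/d+O(d^{-2}).\tag{4}$$

### A.1 Regularity

**Lemma 5.** *Let $cI\preceq V\preceq I$. The following statements hold uniformly over questions.*

(a) *Let $\tilde U=U+\rho N$, with $U,N$ independent standard Gaussians and $Y\sim P_U$. Then $I(U;Y)<\infty$, and $\eta(\rho):=I(U;Y\mid\tilde U)+\mathbb E\,\mathrm{TV}(P_U,P_{\tilde U})\to0$ as $\rho\to0$.*

(b) *For $u$ outside a fixed null set, $\mathbb E_{Y\sim P_u}\|\psi(S(Y);S,\omega,V)\|^4\le C(1+\|u\|+\|\omega\|)^4$.*

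(c) *Let primes refer to $(\omega',V')$, where $0\prec V'\preceq2I$, and put $\delta^2=\|\omega-\omega'\|^2+\|V-V'\|^2$. Then $\|D-D'\|+\mathrm{TV}(Q,Q')\le C\delta$. There is also $\delta_0>0$ such that $\mathbb E_{Y\sim Q'}\|\psi-\psi'\|^2\le C\delta^2$ whenever $\delta\le\delta_0$.*

*Proof.* (a) Finiteness is clear. We have $I(U;Y\mid\tilde U)=I(U;Y)-I(\tilde U;Y)$, which tends to zero by weak lower semicontinuity of mutual information. The second term tends to zero by continuity of translations in $L^1$.

(b) In both cases of Assumption 1, $P_u\le Ce^{C(\|u\|^2+\|\omega\|^2)}Q_{\omega,V}$. For Gaussian noise, compare densities. For finite $\mathcal Y$, each label of positive probability has $Q_{\omega,V}$-mass at least $ce^{-C\|\omega\|^2}$. Jensen's inequality gives $\mathbb E_Q\,e^{\|\psi\|^2/4}\le2^{m/2}$. Hence $P_u(\|\psi\|>z)\le Ce^{C(\|u\|^2+\|\omega\|^2)-z^2/4}$, and we integrate this tail.

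(c) For small $\delta$, the ratio $L=\mathrm d\mathcal N(\omega',V')/\mathrm d\mathcal N(\omega,V)$ satisfies $\|L-1\|_{L^6}\le C\delta$ and $\|1/L\|_{L^3}\le C$. Bayes' rule gives
$$\psi'+\omega'-\psi-\omega=\operatorname{Cov}(U,L\mid A)\big/\mathbb E[L\mid A].$$
The second moment of this vector under $Q'$ is at most
$$\mathbb E\Big[\mathbb E[\|U-\omega\|^2\mid A]\ \mathbb E[(L-1)^2\mid A]\ \mathbb E[L^{-1}\mid A]\Big]\le C\delta^2,$$
by Hölder's inequality. Consequently $D'-D=\mathbb E'[\psi'\psi'^\top-\psi\psi^\top]+\mathbb E[(L-1)\psi\psi^\top]=O(\delta)$. Also $\mathrm{TV}(Q,Q')\le\|L-1\|_{L^1}$. For $\delta>\delta_0$, the first claim follows from boundedness. ∎

**Lemma 6.** *Let $P,P'$ be two laws of $(Z,A)$, with $A$ finite-valued. Then*
$$\mathbb E_P\min\big\{1,\|\mathbb E_P[Z\mid A]-\mathbb E_{P'}[Z\mid A]\|\big\}\le C\sqrt{\mathrm{TV}(P,P')\,\big(1+\mathbb E_P\|Z\|^2+\mathbb E_{P'}\|Z\|^2\big)}.$$

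*Proof.* Let $p_a,p_a'$ be the masses of $a$, and $z_a,z_a'$ the conditional means. Then
$$\min(p_a,p'_a)\|z_a-z'_a\|\le\|p_az_a-p'_az'_a\|+(p_a-p'_a)_+\|z_a\|+(p'_a-p_a)_+\|z'_a\|.$$
Sum over $a$ and apply Cauchy–Schwarz. The remaining $P$-mass is at most $\mathrm{TV}(P,P')$. ∎

### A.2 Blocks

Add the state of Algorithm 1 to the learner's memory. Fix $\epsilon,\rho\in(0,1/2)$, and cut time into $\lceil(\alpha+1)/\epsilon\rceil$ blocks of length $B=\lceil\epsilon d\rceil$. Rounds after $T$ are idle: the question is constant and the memory is unchanged. There are at least $d$ idle rounds. Until Section A.5, $o(\cdot)$ refers to $d\to\infty$ with $\epsilon$ and $\rho$ fixed.

Let $\mathbf X_j\in\mathbb R^{d\times B}$ contain the inputs of block $j$. Put $\kappa=(s+Cd\log d)/d^2$, which tends to zero. Starting from $\mathcal F_0=\sigma(\xi)$, define the following $\sigma$-fields.

- $\mathcal G_j$ is generated by $\mathcal F_j$, $\mathbf X_j$, the answers of block $j$, and a side observation $R_j=\sqrt{\beta_j}\,\theta^*+N_j$. Here $N_j$ is a fresh standard Gaussian matrix, and $\beta_j\le\kappa^{1/4}d$ is chosen below.
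- $\mathcal F_{j+1}\subset\mathcal G_j$ is generated by $\mathcal F_j$, the memory at the end of the block, and the cell containing $\mathbb E[\theta^*\mid\mathcal G_j]$ in a grid of cubes of diameter $1/d$. It adds at most $\kappa d^2$ bits to $\mathcal F_j$.
- For $t$ in block $j$, $\mathcal H_t$ is generated by $\mathcal F_j$, $R_j$, $\mathbf X_j$ and the earlier answers of the block.

The question $S_t$ is $\mathcal H_t$-measurable. Given $(\mathcal H_t,\theta^*)$, the label $Y_t$ has law $P_{U_t}$. Set
$$\mu_j=\mathbb E[\theta^*\mid\mathcal F_j],\qquad\Delta_j=\mu_{j+1}-\mu_j,\qquad\Sigma_j=(1+\rho^2)I-\mu_j\mu_j^\top,\qquad\tilde U_t=U_t+\rho N'_t,$$
with fresh standard Gaussians $N'_t$. We have $\rho^2I\preceq\Sigma_j\preceq2I$ and $\|\mu_{j+1}-\mathbb E[\theta^*\mid\mathcal G_j]\|\le1/d$. In particular, $\mu_{j+1}X_t=\mathbb E[U_t\mid\mathcal G_j]+O(\|X_t\|/d)$ has bounded moments of every order.

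We use the standard identity for a Gaussian observation of strength $\beta$ (Eldan, 2020; El Alaoui and Montanari, 2022):
$$\frac{\mathrm d}{\mathrm d\beta}\,\mathbb E\operatorname{tr}\operatorname{Cov}(\theta^*\mid\mathcal G_j)=-\mathbb E\|\operatorname{Cov}(\theta^*\mid\mathcal G_j)\|^2.$$
The trace is at most $m$. Some deterministic $\beta_j\le\kappa^{1/4}d$ therefore makes the last expectation at most $m/(\kappa^{1/4}d)$. With $w=\theta^*-\mu_{j+1}$ and $K_j=\mathbb E[w^\top w\mid\mathcal G_j]$, we get
$$\mathbb E\|K_j\|^2\le C/(\kappa^{1/4}d),\qquad I(\theta^*;R_j\mid\mathcal F_j)\le m\beta_j/2=o(d).\tag{5}$$
Hence $\mathbb E\|w\mu_{j+1}^\top\|^2\le m\,\mathbb E\|K_j\|\to0$. The same bound for the previous block, together with $\mu_0=0$, gives $\Delta_j\mu_j^\top\to0$. Since $\theta^*\theta^{*\top}=I$, it follows that, in every $L^p$,
$$ww^\top+\rho^2I=\Sigma_{j+1}+o(1),\qquad\Sigma_j-\Sigma_{j+1}=\Delta_j\Delta_j^\top+o(1).\tag{6}$$

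### A.3 The cost of forgetting

The next lemma is the only step that uses the memory bound.

**Lemma 7.** *For each block $j$,*
$$I(\theta^*;\mathcal F_{j+1}\mid\mathcal F_j)+\sum_{t\in\text{block }j}\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde U_t\mid\mathcal G_j)\,\big\|\,\mathcal N(\mu_{j+1}X_t,\Sigma_{j+1})\big)\le I(\theta^*;\mathcal G_j\mid\mathcal F_j)+o(d).$$

*Proof.* Let $r=\lceil\kappa^{1/2}d\rceil$, which tends to infinity. Given $\mathcal G_j$, draw $\Theta=(\theta^1,\dots,\theta^r)$ independently from the posterior of $\theta^*$. With $P=\mathcal L(\theta^*\mid\mathcal F_j)$, the chain rule gives
$$r\,I(\theta^*;\mathcal G_j\mid\mathcal F_j)=\mathbb E\,\mathrm{KL}\big(\mathcal L(\Theta\mid\mathcal F_{j+1})\,\|\,P^{\otimes r}\big)+I(\Theta;\mathcal G_j\mid\mathcal F_{j+1}).$$
The first term is at least $r\,I(\theta^*;\mathcal F_{j+1}\mid\mathcal F_j)$, since the reference measure is a product. The second is at least $I(\Theta,\mathcal F_{j+1};\mathbf X_j)-\kappa d^2$, since $\mathbf X_j$ is independent of $\mathcal F_j$. The inputs are independent and $\kappa d^2=o(rd)$. Therefore
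$$I(\theta^*;\mathcal F_{j+1}\mid\mathcal F_j)+\frac1r\sum_tI(\Theta,\mathcal F_{j+1};X_t)\le I(\theta^*;\mathcal G_j\mid\mathcal F_j)+o(d).\tag{7}$$

Fix $t$. Put $w^i=\theta^i-\mu_{j+1}$ and $z^i=w^iX_t+\rho N^i$, with fresh noises, and stack the $z^i$ into $z\in\mathbb R^{mr}$. Let $\mathbf G$ have blocks $w^iw^{k\top}+\rho^2\mathbf 1_{i=k}I$, and let $\mathbf G_0=I_r\otimes\Sigma_{j+1}$. If $X_t$ were independent of $(\Theta,\mathcal F_{j+1})$, the conditional law of $z$ would be $\mathcal N(0,\mathbf G)$. Data processing thus gives
$$I(\Theta,\mathcal F_{j+1};X_t)\ge-h(z)+\tfrac12\mathbb E\log\det(2\pi\mathbf G)+\tfrac12\mathbb E[z^\top\mathbf G^{-1}z].\tag{8}$$
We treat the three terms in turn.

*Entropy.* We have $h(z)=r\,h(\tilde U_t\mid\mathcal G_j)+I(z;\mathcal G_j)$. Let $\nu$ be the conditional law of $w^1X_t$ given $\mathcal G_j$. Its expected fourth moment is bounded, and laws with bounded fourth moment form a compact set for the Wasserstein distance $W_2$. So for every $\delta>0$, we can approximate $\nu$ by an element $\hat\nu$ of a finite set, independent of $d$ and $t$, with $\mathbb E\,W_2^2(\nu,\hat\nu)\le\delta$. Convexity of relative entropy then yields
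$$I(z;\mathcal G_j)\le H(\hat\nu)+r\,\mathbb E\,\mathrm{KL}\big(\nu*\mathcal N(0,\rho^2I)\,\|\,\hat\nu*\mathcal N(0,\rho^2I)\big)\le C_\delta+\frac{r\delta}{2\rho^2}.$$
Hence $I(z;\mathcal G_j)=o(r)$, uniformly in $t$.

*Determinant.* For $i\ne k$, $\mathbb E\|w^iw^{k\top}\|^2=\mathbb E\|K_j\|^2$. By (5) and (6),
$$\mathbb E\|\mathbf G-\mathbf G_0\|^2\le Cr^2/(\kappa^{1/4}d)+o(r)=o(r).$$
Both matrices dominate $\rho^2I$. Their log-determinants thus differ by at most $\rho^{-2}\sqrt{mr}\,\|\mathbf G-\mathbf G_0\|$, whose expectation is $o(r)$.

*Quadratic form.* With $\zeta=\mathbf G_0^{-1}z$,
$$z^\top\mathbf G^{-1}z\ \ge\ 2\zeta^\top z-\zeta^\top\mathbf G\zeta\ =\ z^\top\mathbf G_0^{-1}z-\zeta^\top(\mathbf G-\mathbf G_0)\zeta.$$
In the last term, the diagonal blocks contribute $o(r)$ in expectation, by (6). Given $\mathcal G_j$, the other blocks have mean $r(r-1)\|HX_t\|^2$, where $H=\mathbb E[w^\top\Sigma_{j+1}^{-1}w\mid\mathcal G_j]\preceq\rho^{-2}K_j$. Summed over $t$, their contribution is at most
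$$r^2\rho^{-4}\,\mathbb E\big[\|K_j\|^2\|\mathbf X_j\|_{\rm op}^2\big]\le Cr^2\rho^{-4}\kappa^{-1/4}=o(rd).$$
Here we used (5), $\|K_j\|\le4m$ and $\mathbb E(\|\mathbf X_j\|^2_{\rm op}-9d)_+\le C$.

We may therefore replace $h(z)$ by $r\,h(\tilde U_t\mid\mathcal G_j)$ and $\mathbf G$ by $\mathbf G_0$ in (8), at total cost $o(rd)$. The right side then equals $r$ times the relative entropy in the statement. We conclude with (7). ∎

### A.4 The posterior stays Gaussian

For $t$ in block $j$, define $\nu_t=\mu_jX_t$, $\;b_t=\mathbb E[U_t\mid\mathcal G_j]-\nu_t$, and
$$\mathcal E_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde U_t\mid\mathcal H_t)\,\|\,\mathcal N(\nu_t,\Sigma_j)\big)+I(\tilde U_t;\mathcal G_j\mid\mathcal H_t,A_t).$$

**Lemma 8.** *With $C$ independent of $\epsilon$ and $\rho$,*
$$\frac1d\sum_t\mathcal E_t+\sum_j\mathbb E\Big\|\Sigma_j-\Sigma_{j+1}-\frac1d\sum_{t\in\text{block }j}b_tb_t^\top\Big\|\le C\big(\sqrt\epsilon+\eta(\rho)\big)+o(1).$$

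*Proof.* By (5) and the chain rule,
$$I(\theta^*;\mathcal G_j\mid\mathcal F_j)=\sum_tI(U_t;A_t\mid\mathcal H_t)+o(d)\le\sum_tI(\tilde U_t;A_t\mid\mathcal H_t)+B\eta(\rho)+o(d).\tag{9}$$
The inequality holds because $I(U_t;A_t\mid\tilde U_t,\mathcal H_t)\le I(U_t,\mathcal H_t;Y_t\mid\tilde U_t)=I(U_t;Y_t\mid\tilde U_t)$. The chain rule also gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde U_t\mid\mathcal G_j)\,\|\,\mathcal N(\nu_t,\Sigma_j)\big)=\mathcal E_t+I(\tilde U_t;A_t\mid\mathcal H_t).\tag{10}$$

Let $\lambda_j=\mathbb E\log(\det\Sigma_j/\det\Sigma_{j+1})\ge0$. We compare the Gaussian in (10) with the one in Lemma 7. The vector $\tilde U_t-\mu_{j+1}X_t$ has conditional mean $O(\|X_t\|/d)$, and $\Sigma_j^{-1}\preceq\Sigma_{j+1}^{-1}+o(1)$ by (6). So (10) exceeds the corresponding term of Lemma 7 by at most
$$\tfrac12\lambda_j+\tfrac12\mathbb E\|\Sigma_j^{-1/2}\Delta_jX_t\|^2+o(1).$$

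Let $\Pi_j$ project on the column space of $\mathbf X_j$. The singular values of $\mathbf X_j$ lie within $\sqrt B+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, in every $L^p$,
$$\|\mathbf X_j\mathbf X_j^\top/d-\Pi_j\|_{\rm op}\le3\sqrt\epsilon+o(1).\tag{11}$$
Moreover, (6) and $1-u\le-\log u$ give $\mathbb E\|\Sigma_j^{-1/2}\Delta_j\|^2\le\lambda_j+o(1)$. Since $\Sigma_j\preceq2I$,
$$\sum_t\mathbb E\|\Sigma_j^{-1/2}\Delta_jX_t\|^2\le d(1+3\sqrt\epsilon)\lambda_j-\tfrac d2\,\mathbb E\|\Delta_j(I-\Pi_j)\|^2+o(d).$$
Inserting these bounds, (9) and (10) in Lemma 7, we obtain
$$I(\theta^*;\mathcal F_{j+1}\mid\mathcal F_j)+\sum_t\mathcal E_t+\tfrac d4\,\mathbb E\|\Delta_j(I-\Pi_j)\|^2\le\tfrac d2(1+4\sqrt\epsilon)\lambda_j+B\eta(\rho)+o(d).\tag{12}$$

Let $\mathcal F$ be the last of the $\mathcal F_j$, and $\Sigma$ the associated matrix. We claim that
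$$\tfrac d2\sum_j\lambda_j-O(\rho^{-2})\ \le\ I(\theta^*;\mathcal F)\ \le\ Cd.\tag{13}$$
The upper bound follows from the equality in (9), where each term is at most $I(U;Y)$.

For the lower bound, let $G,G'$ be independent $m\times d$ matrices with $\mathcal N(0,1/d)$ entries. Realize $\theta^*$ as the polar factor of $G$, so that $\mathbb E\|\theta^*-G\|^2=O(1/d)$. The relative entropy of $\tilde\theta=\theta^*+\rho G'$ with respect to $G+\rho G'$ is then $O(\rho^{-2})$. The two matrices have the same second moments, so
$$h(\tilde\theta)\ge\tfrac d2\log\det(2\pi e\Sigma_0/d)-O(\rho^{-2}).$$
Given $\mathcal F$, the columns of $\tilde\theta$ have average covariance $\Sigma/d$. Thus $h(\tilde\theta\mid\mathcal F)\le\frac d2\mathbb E\log\det(2\pi e\Sigma/d)$. Since $I(\theta^*;\mathcal F)\ge I(\tilde\theta;\mathcal F)$, this proves (13).

Summing (12) over blocks and using (13), the main terms cancel:
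$$\frac1d\sum_t\mathcal E_t+\frac14\sum_j\mathbb E\|\Delta_j(I-\Pi_j)\|^2\le C\big(\sqrt\epsilon+\eta(\rho)\big)+o(1).$$
Finally, $d^{-1}\sum_tb_tb_t^\top=\Delta_j(\mathbf X_j\mathbf X_j^\top/d)\Delta_j^\top+o(1)$. The lemma follows from (6), (11) and $\sum_j\mathbb E\|\Delta_j\|^2\le m$. ∎

### A.5 SGD tracks the posterior

Now let $\epsilon$ and $\rho$ tend to zero so slowly that $B\to\infty$ and the left side of Lemma 8 tends to zero. We write $o_t$ for nonnegative numbers whose average over $t$ tends to zero. For $t$ in block $j$, let $\psi_t^\circ$ and $D_t^\circ$ be $\psi$ and $D$ evaluated at $(A_t;S_t,\nu_t,\Sigma_j)$. Define
$$\delta_t^2=\|\omega_t-\nu_t\|^2+\|V_{t-1}-\Sigma_j\|^2,\qquad e_t=\mathbb E\,\delta_t^2=\mathbb E\|\theta_{t-1}-\mu_j\|^2+\mathbb E\|V_{t-1}-\Sigma_j\|^2.$$
The vectors $b_t$ and $\psi_t$ have bounded fourth moments, the latter by Lemma 5(b).

*Step 1: the answers.* Given $\mathcal H_t$, compare the law of $(\tilde U_t,Y_t)$ with the model $U\sim\mathcal N(\nu_t,\Sigma_j)$, $Y\sim P_U$. Drawing the label from $P_{\tilde U_t}$ instead of $P_{U_t}$ costs at most $\eta(\rho)$ in expected total variation. Pinsker's inequality and Lemma 8 bound the rest by $o_t$.

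The second term of $\mathcal E_t$ shows in the same way that the conditional means of $\tilde U_t$ given $\mathcal G_j$ and given $(\mathcal H_t,A_t)$ differ by $o_t$ in $L^1$. With Lemma 6, we obtain
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(Y_t\mid\mathcal H_t),Q_{\nu_t,\Sigma_j}\big)=o_t,\qquad\mathbb E\min\{1,\|b_t-\psi_t^\circ\|\}=o_t.\tag{14}$$

*Step 2: the updates.* We claim that
$$\mathbb E\|\psi_t-b_t\|^2\le Ce_t+o_t.\tag{15}$$
On $\{\delta_t\le\delta_0\}$, truncate the square at level $L$, at cost $C/L$. By (14) and Lemma 5(c), the truncated expectation is at most $Ce_t+o_t$, with $C$ independent of $L$. We then let $L$ grow slowly.

On $\{\delta_t>\delta_0\}$, Lemma 5(b) and Jensen's inequality bound the contribution by
$$C\,\mathbb E\big[\delta_t^2(1+\|U_t\|+\|\omega_t\|+\|\nu_t\|)^2\big].$$
Given $(\theta^*,\mu_j,\theta_{t-1},V_{t-1})$, all vectors here are bounded linear images of the Gaussian $X_t$. Cauchy–Schwarz and the Gaussian fourth-moment bound make this at most $Ce_t$.

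*Step 3: the covariance.* The map $\varphi_L(b)=bb^\top\min\{1,L/\|b\|^2\}$ is bounded and Lipschitz. By (14), replacing $b_tb_t^\top$ with $\varphi_L(\psi_t^\circ)$ costs $C/L+o_t$ in $L^1$. The conditional mean of $\varphi_L(\psi_t^\circ)$ given $\mathcal H_t$ is within the same error of $D_t^\circ$. Within a block, the centered terms are martingale differences, and their sum is $O(L\sqrt B)$ in $L^2$.

We may therefore replace $b_tb_t^\top$ by $D_t^\circ$ in Lemma 8. By (4), the bounded matrix $V_{t-1}-\Sigma_j+d^{-1}\sum_{k<t}(D_k-D_k^\circ)$ then tends to zero in $L^1$, uniformly in $t$. Lemma 5(c) gives
$$\mathbb E\|V_{t-1}-\Sigma_j\|^2\le\frac Cd\sum_{k<t}e_k+o(1).\tag{16}$$

*Step 4: the mean.* Lemma 8 and $B/d\to0$ imply that $\mathbb E\|\Delta_j\|^2=\mathbb E\operatorname{tr}(\Sigma_j-\Sigma_{j+1})$ tends to zero uniformly in $j$. Since $\theta_{t-1}$ is $\mathcal G_j$-measurable,
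$$\mathbb E\langle b_t,\nu_t-\omega_t\rangle=\mathbb E\langle\theta^*-\mu_j,\mu_j-\theta_{t-1}\rangle=o(1)\tag{17}$$
uniformly in $t$. The projection in Algorithm 1 does not increase the distance to $\theta^*$, and $\psi_t$ is $\mathcal G_j$-measurable. Hence
$$\begin{aligned}d\,\big(\mathbb E\|\theta_t-\theta^*\|^2-\mathbb E\|\theta_{t-1}-\theta^*\|^2\big)&\le\mathbb E\big[\|\psi_t\|^2-2\langle\psi_t,b_t+\nu_t-\omega_t\rangle\big]+o(1)\\&=\mathbb E\big[\|\psi_t-b_t\|^2-\|b_t\|^2-2\langle\psi_t-b_t,\nu_t-\omega_t\rangle\big]+o(1)\\&\le-\mathbb E\|b_t\|^2+Ce_t+o_t,\end{aligned}$$
by (17) and (15).

Lemma 8 gives $\mathbb E\operatorname{tr}\Sigma_j=m-d^{-1}\sum_{k<t}\mathbb E\|b_k\|^2+o(1)$. By (17), $\mathbb E\|\theta_{t-1}-\theta^*\|^2=\mathbb E\|\theta_{t-1}-\mu_j\|^2+\mathbb E\operatorname{tr}\Sigma_j+o(1)$. Summing the previous display thus shows that $\mathbb E\|\theta_{t-1}-\mu_j\|^2$ also obeys the bound in (16). Grönwall's lemma yields $\max_te_t\to0$.

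*Step 5: conclusion.* Since $\mu_j\mu_j^\top+\Sigma_j=(1+\rho^2)I$, we get (2). In an idle round, $\mathcal H_t$ contains $\mathcal M$ and $X_t$, and $(X_t,Y_t)$ is a fresh sample. By (14) and Lemma 5(c), $\mathcal L(Y_t\mid\mathcal H_t)$ is within $o_t$ of $Q_{\theta_TX_t,V_T}$ in expected total variation. By convexity, so is $\mathcal L(Y_t\mid X_t,\mathcal M)$. Averaging over the idle rounds proves (1). ∎

## B Proofs for classification

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\iota=\phi^2/(\Phi\bar\Phi)$. Set
$$\tau=\sqrt{2\log m},\qquad\bar\tau=\sqrt{2\log(m/q)},\qquad\text{so that}\qquad\alpha^*=\frac{2m^2}{(q-1)\tau^4\bar\tau^2}.$$
Under the assumption of Theorem 2, $\sqrt\eta\,\tau\le\bar\tau\le\tau$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$, after the limit in $d$.

Write $U_*=\max_yU_y$. For standard Gaussian $U$, the variable $\bar\Phi(U_*)$ is the minimum of $m$ uniform variables, and $U_*/\tau\to1$ in every $L^p$. By Mills' ratio,
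$$\frac m{\tau^2}\,\iota(U_*)\ \text{ and }\ \frac m\tau\,\frac{\phi}{\Phi}(U_*)\ \text{ are bounded in every }L^p,\qquad\mathbb E\,\iota(U_*)=(1+o(1))\frac{\tau^2}m.\tag{18}$$

For $V=(I+\Gamma)^{-1}$ with $\Gamma\succeq0$, define the *ideal pair* $(U,\omega)$ by
$$U\sim\mathcal N(0,I),\qquad W\sim\mathcal N(0,\Gamma)\text{ independent of }U,\qquad\omega=V(\Gamma U+W).$$
Then $\omega\sim\mathcal N(0,I-V)$ and $\mathcal L(U\mid\omega)=\mathcal N(\omega,V)$. The score $\chi:=V^{-1}(U-\omega)$ equals $U-W$.

### B.1 No strategy is faster

**A bound valid for every question.** Fix any $(\omega,V)$. Let $\mathbb E_\omega$ refer to $U\sim\mathcal N(\omega,V)$, and put $p_y=\mathbb P_\omega(Y=y)$. Given the other coordinates, $U_y$ is Gaussian with precision $\lambda_y=1+\Gamma_{yy}$ and mean $c_y=U_y-\chi_y/\lambda_y$. Define
$$k_y=\sqrt{\lambda_y}\,(U_*-c_y),\qquad h_y=\mathbf 1_{Y\ne y}\sqrt{\lambda_y}\,\frac{\phi}{\Phi}(k_y),\qquad h_0=\frac\phi\Phi(U_*).$$
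Let $Y'$ and $k'_y$ be defined like $Y$ and $k_y$, with the maximum taken over classes other than $y$. Given the other coordinates, $\chi_yf(Y)$ has mean $\sqrt{\lambda_y}\,\phi(k_y')(f(y)-f(Y'))$. The event $Y\ne y$ has probability $\Phi(k_y')$, and on this event the primes can be dropped. Thus, for every function $f$ on labels,
$$\mathbb E_\omega[\chi_yf(Y)]=\mathbb E_\omega\big[h_y\,(f(y)-f(Y))\big],\qquad p_y=\mathbb E_\omega\bar\Phi(k'_y)=\mathbb E_\omega\Big[\mathbf 1_{Y\ne y}\frac{\bar\Phi}{\Phi}(k_y)\Big].\tag{19}$$
By Cauchy–Schwarz, $(\mathbb E_\omega h_y)^2\le p_y\,\mathbb E_\omega[\lambda_y\iota(k_y)]$.

Given a question, let $(f_i)$ be an orthonormal basis of the centered functions of its answer. It has at most $q-1$ elements, and $J=\sum_iG_iG_i^\top$ with $G_i=\mathbb E_\omega[\chi f_i(Y)]$. We remove a component common to all classes by setting
$$a_i=\mathbb E_\omega[h_0f_i(Y)],\qquad\tilde G_{i,y}=G_{i,y}+a_i=f_i(y)\,\mathbb E_\omega h_y-\mathbb E_\omega[(h_y-h_0)f_i(Y)].$$
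The numbers $\ell_y=p_y\sum_if_i(y)^2$ lie in $[0,1]$ and sum to at most $q-1$. Let $\max_\ell$ range over all such vectors. For weights $w_y\in[0,1]$, the inequalities of Bessel and Minkowski give
$$\Big(\sum_{i,y}w_y\tilde G_{i,y}^2\Big)^{1/2}\le\Big(\mathbb E_\omega\max_\ell\sum_y\ell_yw_y\lambda_y\iota(k_y)\Big)^{1/2}+\Big(\sum_yw_y\,\mathbb E_\omega(h_y-h_0)^2\Big)^{1/2},\qquad\sum_ia_i^2\le\mathbb E_\omega h_0^2.\tag{20}$$
The right sides do not depend on the question.

**Lemma 9.** *Fix $K>0$. In the ideal pair, suppose that $W_y=\sqrt{\gamma_y}\,Z_y-\sqrt\beta\,Z_0$. Here $\beta\le\tau^{-3}$, and $Z_0,\dots,Z_m$ are standard normals, arbitrarily correlated and independent of $U$. Let*
$$F=\{y:\tau\bar\tau\sqrt{\gamma_y}<K\},\qquad w_y=\mathbf 1_{y\in F}\,e^{-\tau\bar\tau\sqrt{\gamma_y}}.$$
*Then, uniformly over these data,*
$$\mathbb E\max_\ell\sum_y\ell_yw_y\lambda_y\iota(k_y)\le(1+o(1))\frac{(q-1)\tau^2}m,\qquad\sum_{y\in F}\mathbb E(h_y-h_0)^2=o\Big(\frac{\tau^2}m\Big),\qquad\mathbb E\max_{y\in F}p_y=o(1).$$

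*Proof.* Let $\Omega$ be the event that all coordinates of $U$ and $Z$ are at most $3\tau$ in absolute value. Its complement has probability $O(m^{-8})$. That complement contributes negligibly, since $\iota$ is bounded and $\phi/\Phi$ grows at most linearly.

For $y\in F$, we have $\Gamma_{yy}=O(\tau^{-3})$ and $c_y=(\Gamma_{yy}U_y+W_y)/\lambda_y$. On $\Omega$, this gives $W_y=O(\tau^{-1/2})$ and $k_y=U_*-W_y+O(\tau^{-2})$. Since $(\log\iota)'(k)=-k+O(1)$,
$$w_y\lambda_y\iota(k_y)\le(1+o(1))\;\iota(U_*)\;e^{3|Z_0|/\sqrt\tau}\;\exp\big(\sqrt{\gamma_y}\,(U_*Z_y-\tau\bar\tau)\big).$$
The last factor is bounded on $\Omega$ by a constant $C_{K,\eta}$. It is at most one when $U_*\in[0,\tau]$ and $Z_y\le\bar\tau$. Its sum against $\ell$ is therefore at most $(q-1)(1+C_{K,\eta}\Upsilon)$, where
$$\Upsilon=\mathbf 1_{U_*\notin[0,\tau]}+\min\Big\{1,\ \frac{\#\{y:Z_y>\bar\tau\}}{q-1}\Big\}.$$
We have $m\bar\Phi(\tau)\le1/\tau$ and $m\bar\Phi(\bar\tau)\le q/\bar\tau$. So $\Upsilon$, which is bounded, tends to zero in every $L^p$. Hölder's inequality and (18) prove the first claim.

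On $\Omega$, we have $h_y/h_0=\mathbf 1_{Y\ne y}\exp(O(\tau|W_y|)+o(1))$, and $\tau W_y$ is Gaussian with variance $O(1/\tau)$. Thus $(h_y/h_0-1)\mathbf 1_\Omega\to0$ in every $L^p$, uniformly over $y\in F$. The second claim follows from (18).

Finally, the second largest coordinate of $U$ diverges in probability, hence so does $\min_{y\in F}k'_y$. The third claim follows from (19). ∎

**The potential.** Take any subquadratic learner with $\alpha=x\alpha^*$, and run Algorithm 1 beside it. Apply the above decomposition to $J_t$ in each round, and define
$$\gamma_{t,y}=\frac1d\sum_{t'\le t}\sum_i\tilde G_{t',i,y}^2,\qquad\beta_t=\frac1d\sum_{t'\le t}\sum_ia_{t',i}^2.$$
We have $\Gamma_t=V_t^{-1}-I=d^{-1}\sum_{t',i}G_{t',i}G_{t',i}^\top$. Given the past, a vector $W\sim\mathcal N(0,\Gamma_t)$ can be realized as $d^{-1/2}\sum_{t',i}G_{t',i}N_{t',i}$ with independent standard normals. It then has the form required by Lemma 9, with parameters $\gamma_{t,y}$ and $\beta_t$.

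Given the past, $\omega_t\sim\mathcal N(0,\theta_{t-1}\theta_{t-1}^\top)$. For fixed $m$, the expectations in (20) are continuous in $(\omega,V,w)$, with at most quadratic growth in $\omega$, and $(V,w)$ stays in a compact set. By (2), we may therefore average them under the ideal pair. The error vanishes as $d\to\infty$, uniformly in $t$.

It follows first that $\mathbb E\beta_T=O(\alpha\tau^2/m^2)=O(\tau^{-4})$. So $\beta_T\le\tau^{-3}$ with probability $1-o(1)$. Next, let $\gamma_K=(K/(\tau\bar\tau))^2$ and
$$\Psi(\gamma)=\int_0^{\min(\gamma,\gamma_K)}e^{-\tau\bar\tau\sqrt u}\,\mathrm du,\qquad\text{so that}\qquad\Psi(\gamma_K)=\frac{2\,\big(1-(1+K)e^{-K}\big)}{\tau^2\bar\tau^2}.$$
The function $\Psi$ is concave, and its right derivative at $\gamma_y$ is $w_y$. Sum its increments over the rounds with $\beta_{t-1}\le\tau^{-3}$. By (20) and Lemma 9,
$$\mathbb E\Big[\mathbf 1_{\beta_T\le\tau^{-3}}\sum_y\Psi(\gamma_{T,y})\Big]\le(1+o(1))\,\alpha\,\frac{(q-1)\tau^2}m=(1+o(1))\,\frac{2xm}{\tau^2\bar\tau^2}.$$
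The expected fraction of classes outside $F$ at time $T$ is thus at most $x/(1-(1+K)e^{-K})+o(1)$.

By Theorem 1, the learner's accuracy is asymptotically at most $\mathbb E\max_yp_y$, computed in the ideal pair for $V_T$. In that pair, each $p_y$ has mean $1/m$. The accuracy is therefore at most
$$\frac{\mathbb E|F^c|}m+\mathbb E\max_{y\in F}p_y\ \le\ \frac x{1-(1+K)e^{-K}}+o(1).$$
Letting $K\to\infty$ proves the upper bound in Theorem 2. ∎

### B.2 A matching strategy

Fix a group $\mathcal C$ of $k\ge q$ classes. Let $\Pi$ project on the vectors supported on $\mathcal C$ whose coordinates sum to zero. Given $\omega$, let $L$ list the $q-1$ classes of $\mathcal C$ with the largest $\omega_y$, breaking ties at random. The answer is $Y$ if $Y\in L$, and "none" otherwise. In the ideal pair with $\Gamma=\gamma\Pi$, define
$$j(\gamma)=\mathbb E\|\Pi g\|^2/(k-1).$$
Say that a stored matrix $R\in\mathbb R^{m\times d}$ has *precision* $\gamma$ if $R=\gamma\Pi\theta^*+E$, where $E\theta^{*\top}\to0$ and $EE^\top\to\gamma\Pi$ in probability as $d\to\infty$. The zero matrix has precision zero.

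**Lemma 10.** *Let $R$ have precision $\gamma$, and put $V=(I+\gamma\Pi)^{-1}$. Ask the above question on $\lfloor ad\rfloor$ fresh inputs, with $\omega_t=VRX_t$ and $g_t=g(A_t;S_t,\omega_t,V)$. Then*
$$R'=R+a\,j(\gamma)\,\Pi VR+\frac1d\sum_t\Pi g_tX_t^\top$$
*has precision $\gamma+a\,j(\gamma)$. It can be computed with $O(d\log d)$ bits.*

*Proof.* Here $m$ is fixed and $d\to\infty$. The matrix $R$ is within $o(1)$ of one for which the two relations on $E$ are exact. Suppose first that they are exact, so that $(U_t,\omega_t)$ is the ideal pair.

The matrix $\bar J=\mathbb E[gg^\top]$ commutes with the permutations of $\mathcal C$, so $\Pi\bar J=j(\gamma)\Pi$. Moreover, $\mathbb E[g\mid\omega]=0$ and $\mathbb E[g(U-\omega)^\top]=\bar JV$. The rows of $\theta^*-VR$ are orthogonal to those of $VR$, and have Gram matrix $V$. Regressing $X$ on $(\omega,U-\omega)$ gives
$$\mathbb E[\Pi gX^\top]=j(\gamma)\,\Pi(\theta^*-VR).$$
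For the actual $R$, these moment identities hold up to $o(1)$. Indeed, for $\gamma>0$ the list is almost surely locally constant in $\omega$, and Lemma 5(b) gives uniform integrability. For $\gamma=0$ we use $R=0$.

Thus $R'=R+a\,j(\gamma)\Pi\theta^*+\Xi+o(1)$, where $\Xi$ is a sum of $\lfloor ad\rfloor$ independent centered terms. A second-moment bound gives $\Xi\theta^{*\top}\to0$ and $\Xi E^\top\to0$. In $\Xi\Xi^\top$, the terms with equal indices converge to $a\Pi\bar J\Pi=a\,j(\gamma)\Pi$, because $\|X_t\|^2/d\to1$. The other terms have total second moment $O(1/d)$. Finally, $O(\log d)$ bits per entry suffice to accumulate the sum. ∎

**Lemma 11.** *Let $k=\lceil x'm\rceil$ with $x'\in(0,1]$ fixed. Uniformly over $u=\tau\bar\tau\sqrt\gamma\in[0,13\log\tau]$,*
$$j(\gamma)\ge(1-o(1))\,\frac{(q-1)\tau^2}{km}\,e^{(1-o(1))u}.$$

*Proof.* Write $W=\sqrt\gamma\,\Pi N$ with $N$ standard Gaussian. The list consists of the classes of $\mathcal C$ with the $q-1$ largest values of $\sqrt\gamma\,U_y+N_y$.

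Condition on $Y=y\in\mathcal C$ and on $U_*$. The other values are independent and stochastically smaller than $\mathcal N(0,1+\gamma)$. Hence
$$\mathbb P(Y\in L)\ge\frac km\ \mathbb E\,\bar\Phi\big(\sqrt{1+\gamma}\,Z-\sqrt\gamma\,U_*\big),$$
where $Z$ is the $(q-1)$-th largest of $k-1$ fresh standard normals.

The Beta variable $\bar\Phi(Z)$ has mean $(q-1)/k$, and its second moment is at most twice its squared mean. We may therefore restrict to an event of probability $1-o(1)$ on which $Z=(1+o(1))\bar\tau$ and $U_*=(1+o(1))\tau$. Using $\bar\Phi(z-a)\ge e^{az-a^2/2}\,\bar\Phi(z)$ for $a\ge0$, we get
$$\mathbb P(Y\in L)\ge(1-o(1))\,\frac{q-1}m\,e^{(1-o(1))u}.$$

When $Y\in L$, the answer reveals $Y$. By (19), $g_Y\ge0$ and the other coordinates of $g$ are nonpositive. So $(\Pi g)_Y\ge(1-1/k)\,g_Y$. Since $g$ is a conditional expectation of $\chi$, Cauchy–Schwarz gives
$$\mathbb E\|\Pi g\|^2\ge(1-1/k)^2\ \frac{\big(\mathbb E[\mathbf 1_{Y\in L}\,\chi_Y]\big)^2}{\mathbb P(Y\in L)}.\tag{21}$$
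For each fixed $\delta>0$, we have $\chi_Y=U_*-W_Y\ge(1-\delta)\tau$ outside an event of probability smaller than any power of $1/m$. The right side of (21) is thus at least $(1-o(1))\,\tau^2\,\mathbb P(Y\in L)$. ∎

Now fix $x'<\min\{x,1\}$. Use Lemma 10 to move through the precisions corresponding to $u=0,1/\tau,2/\tau,\dots$, until $u\ge12\log\tau$. By Lemma 11, the number of inputs used, divided by $d$, is at most
$$(1+o(1))\,\frac{km}{(q-1)\tau^4\bar\tau^2}\int_0^\infty2ue^{-u}\,\mathrm du=(1+o(1))\,x'\alpha^*.$$
One more stage reaches precision $\gamma=\tau^6$. It costs $O(\alpha^*\tau^{10}\tau^{-12+o(1)})=o(\alpha^*)$.

Predict the class of $\mathcal C$ that maximizes $(RX)_y$. In the limit $d\to\infty$, this class maximizes $U_y+N_y/\sqrt\gamma$. The gap between the two largest coordinates of $U$ satisfies
$$\mathbb P(\mathrm{gap}>a)=m\int\phi(z+a)\,\Phi(z)^{m-1}\,\mathrm dz=\mathbb E\,e^{-aU_*-a^2/2}\ge e^{-a\tau-a^2/2}.\tag{22}$$
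Since $\|N\|_\infty/\sqrt\gamma=O(\tau^{-2})$ in probability, the prediction is correct with probability $\mathbb P(Y\in\mathcal C)-o(1)=x'-o(1)$. Letting $x'$ increase to $\min\{x,1\}$ completes the proof of Theorem 2. ∎

### B.3 The two baselines

*Quadratic memory.* Quantize each coordinate of $X$ with an odd, finite-valued map of mean squared error $\delta^2$, and call the result $X'$. Then $\mathbb E\|\theta^*(X-X')\|^2=m\delta^2$. By (22), we can choose $\delta=\delta(m,\varepsilon)$ so that the classifier $\theta^*$ applied to $X'$ errs with probability at most $\varepsilon/2$.

Ask whether $Y$ lies in a uniformly random subset $S$ of the classes, and store $X'$, $S$ and the answer. For any classifier $f$,
$$\mathbb P(\mathbf 1_{f(X')\in S}\ne\mathbf 1_{Y\in S})=\tfrac12\,\mathbb P(f(X')\ne Y).$$
On $n$ points, the predictions of a linear classifier are determined by the signs of at most $nm^2$ linear forms in $md$ variables. The induced class of answer functions therefore has VC dimension $O(md\log m)$. By the VC inequality, minimizing the number of disagreements with the stored answers has expected excess error $O(\sqrt{md\log(m)/T})$. This proves the first claim.

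*Full annotation.* Apply Lemma 10 once, with $k=q=m$ and $\gamma=0$. Every answer reveals the label, so the argument for (21) gives $j(0)\ge(1-o(1))\tau^2/m$. By (22), precision $C_\varepsilon\tau^4$ suffices for accuracy $1-\varepsilon$. This takes $O_\varepsilon(md\log m)$ labels, each found with $\lceil\log_2m\rceil$ yes/no questions. ∎

## C Proof for median regression

**Lower bound.** Here $Q_{\omega,V}=\mathcal N(\omega,V+\sigma^2I)$. After standardization, a yes/no question is a set $S'$ of Gaussian measure $p=\Phi(z)$ for some $z$. Half-spaces maximize $\|\mathbb E[N\mathbf 1_{N\in S'}]\|$ among sets of given measure. Thus
$$\operatorname{tr}\big((V+\sigma^2I)J\big)=\frac{\|\mathbb E[N\mathbf 1_{N\in S'}]\|^2}{p(1-p)}\le\frac{\phi(z)^2}{\Phi(z)\bar\Phi(z)}\le\frac2\pi.$$
The last step is equivalent to $(2\Phi(z)-1)^2\le1-e^{-z^2}$. This holds because the square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2\,|z|$.

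Let $\Psi(v)=\log(1/v)+\sigma^2(1/v-1)$. By concavity of $\log\det$,
$$\operatorname{tr}\Psi(V_t)-\operatorname{tr}\Psi(V_{t-1})\le\frac1d\operatorname{tr}\big((V_{t-1}+\sigma^2I)J_t\big)\le\frac2{\pi d}.$$
The eigenvalues $v_i$ of $V_T$ therefore satisfy $m^{-1}\sum_i\Psi(v_i)\le\Psi(v(\alpha))$.

As a function of $\Psi(v)$, the quantity $\sqrt{v+\sigma^2}$ has derivative $-v^2/(2(v+\sigma^2)^{3/2})$, so it is decreasing and convex. Hence $m^{-1}\sum_i\sqrt{v_i+\sigma^2}\ge\sqrt{v(\alpha)+\sigma^2}$. Convexity of the norm and permutation symmetry then give
$$\mathbb E_N\|(V_T+\sigma^2I)^{1/2}N\|\ge\sqrt{v(\alpha)+\sigma^2}\ \,\mathbb E\|N\|.$$
Apply (1) to the loss truncated at level $L$. By Anderson's inequality, the best prediction under a Gaussian law is its center. Letting $L\to\infty$ proves the lower bound.

**Attainment.** For the update (3), let $W_t=(\theta^*-\theta_t)(\theta^*-\theta_t)^\top$, and write $\gamma(t)=c(t/d)/d$. Given the past and $u_t=u$, the sign multiplied by $X_t$ has mean
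$$\sqrt{2/\pi}\ \frac{(\theta^*-\theta_{t-1})^\top u}{\sqrt{u^\top W_{t-1}u+\sigma^2}}.$$
The conditional mean of $W_t-W_{t-1}$ is thus $F(t/d,W_{t-1})/d$, where
$$F(a,W)=-c(a)\sqrt{\frac2\pi}\ \mathbb E_u\bigg[\frac{uu^\top W+Wuu^\top}{\sqrt{u^\top Wu+\sigma^2}}\bigg]+\frac{c(a)^2}m\,I.$$
On bounded sets of positive semidefinite matrices, $F$ is Lipschitz and the increments have second moment $O(d^{-2})$. For the stated step size,
$$F(a,v(a)I)=-\frac2{\pi m}\,\frac{v(a)^2}{v(a)+\sigma^2}\,I=v'(a)\,I.$$
Stop the process when it leaves a bounded neighborhood of this solution. Doob's inequality and Grönwall's lemma give $W_T\to v(\alpha)I$ in probability. Moreover, $\mathbb E\operatorname{tr}W_T$ is bounded, because the first term of $F$ has nonpositive trace. The risk $\mathbb E\|(W_T+\sigma^2I)^{1/2}N\|$ therefore converges to the stated value. ∎
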